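# Exact Limits of Token-Level Speculative Decoding via Tunstall Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

SpecTr accelerates a large language model by drafting $K$ sequences with a small model and choosing among them one token at a time. Later work has improved both its transport plan and its draft tree. We determine where such improvements must stop.

Suppose the ratio of the two models' next-token probabilities lies in $[1-a,1+b]$. One draft then gives $1/\delta$ tokens per call in the worst case, where $\delta=ab/(a+b)$. For $a+b\le1$ and every $K$, we prove that the best worst-case number of tokens per call is exactly $1/\delta+T_K/(a+b)$, where $T_K$ is the mean depth of a Tunstall tree with $K$ leaves. The bound covers arbitrary draft constructions, shared randomness, and every lossless token-by-token selection rule. It is attained by a binary tree that forks at random positions. For $a=b\le1/2$, the optimal gain from two drafts is a factor of $5/4$, and from eight drafts about $1.885$. The corresponding factor for SpecTr tends to $1$ as $\delta\to0$. We also solve the case $a=1$ exactly, and all other cases up to an additive constant independent of $K$. Finally, we show that reading $\ell\le\delta^{-2}$ tokens ahead gains at most a further factor of $O(\sqrt\ell)$.

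## 1 Introduction

Speculative decoding [2, 3] uses a small model $\mathcal M_s$ to guess the output of a large model $\mathcal M_b$, and checks the guesses in parallel. Sun et al. [1] extended it to $K$ drafts. Their algorithm, SpecTr, solves a transport problem to choose the next token, discards the drafts that disagree with it, and repeats. Their optimality guarantee concerns a single step. Speed, however, depends on the *block efficiency*, the number of tokens produced per call to $\mathcal M_b$. This also depends on how many drafts each step leaves for later ones.

**Notations.** The vocabulary is a finite set $\Omega$, and $[K]=\{1,\dots,K\}$. We write $Y^{i:j}=(Y_i,\dots,Y_j)$ and $Y^j=Y^{1:j}$, and suppress the prompt. We call $\mathcal M_b(\cdot\mid u)$ the *row* at the string $u$. Logarithms are natural unless marked, and $h$ is the binary entropy.

**Computational model.** We use the model of [1], in which draft length is free and the batch size is $K$.

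- **Drafting.** An iteration that starts after $s$ tokens chooses between one and $K$ finite continuations of $Y^s$. It may use $\mathcal M_s$ and randomness without limit.
- **Scoring.** One call to $\mathcal M_b$ returns the rows at all prefixes of these drafts.
- **Selection.** The iteration outputs tokens. It ends, at the latest, with the first $Y_t$ for which $Y^{s+1:t}$ is not a prefix of a draft.

A decoder is *lossless* if $Y^n\sim\mathcal M_b$. We write $N_n$ for the number of calls used to produce $n$ tokens. Our goal is to find the best block efficiency in this model when selection proceeds token by token.

## 2 Previous works and multi-draft decoding

**One step.** The transport problem of [1] is now well understood. Khisti et al. [5] and Hu et al. [6] characterize its optimum, and [7] gives the best sequential accept/reject rule. These results take the distribution of the candidates as given.

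**Draft trees.** SpecInfer [4] verifies trees, and Sequoia [8] optimizes a fixed shape by a recursion over budgets. Kobus and Gündüz [9] introduced Tunstall trees [16] into this setting, through a connection with channel simulation. DICE [10] and GUMBO [11] let the sampling noise determine the shape of the tree, and report empirical gains from doing so. Each of these works builds a tree for a particular selection rule.

**Limits.** Yin et al. [14] prove that speculative decoding is optimal among single-draft rejection rules. Pankratov and Alistarh [13] bound deterministic drafting in terms of the target's entropy. The closest result to ours is by Pan [12, Theorem 7]. With independent random rows and $K$ *independent* drafts, token-by-token selection gives at most $(1+o(1))\log K/C$ tokens, where $C$ is the cross-entropy. That theorem does not cover correlated drafts or shared randomness.

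**Reading ahead.** Block verification [15] uses later rows to decide on earlier tokens. It is therefore not a token-level method, and we return to it in Section 7.

## 3 Our contributions

The design of SpecTr leaves three questions.

- How much can $K$ drafts gain when drafting and token-level selection are optimized together?
- Can independent drafts, or the prefix trees of [1, Appendix D], attain this gain with a good enough transport plan?
- Does the limit disappear if selection may read a few tokens ahead?

We answer the first question in the worst case over models with bounded likelihood ratios (Section 4). To our knowledge, this is the first joint optimum over drafting and token-level selection that is exact for every $K$. It combines a lower bound on the number of calls (Section 5) with a matching algorithm (Section 6).

The other two answers are negative (Section 7). For fixed $K$, transport plans on a fixed tree add a bounded number of tokens per call, whereas the optimum adds $\Theta(1/\delta)$ when $a=b$ and $K\ge2$. Any constant lookahead changes the optimum by at most a constant factor.

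## 4 Token-level decoders and optimal block efficiency

We define the class of decoders by the information they use.

**Definition 1 (Lookahead).** A decoder has *lookahead $\ell\ge0$* if the following holds for every string $u$. Fix $\mathcal M_s$ and the decoder's randomness, and change the rows of $\mathcal M_b$ only at strings $uw$ with $|w|\ge\ell$. This does not affect whether the output begins with $u$. If it does begin with $u$, the starting times and drafts of the iterations that start at or before time $|u|$ are also unaffected. A decoder is *token-level* if it has lookahead $0$.

A token-level decoder thus commits to $u$ before using the rows at or below $u$. It may inspect all draft tokens, keep any state, and share randomness between drafting and selection. With a separate draft model, the methods of [1–11] are token-level. Only the overall output must be lossless. Individual steps need not be transport plans.

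**Definition 2 (Closeness).** Let $0<a\le1$ and $b>0$. A pair of models is *$(a,b)$-close* if for all $u$ and $y$,
$$(1-a)\,\mathcal M_s(y\mid u)\le \mathcal M_b(y\mid u)\le(1+b)\,\mathcal M_s(y\mid u).$$

The optimal worst-case block efficiency is
$$B_K(a,b)=\inf_\Omega\ \liminf_{n\to\infty}\ \sup_{\text{decoder}}\ \inf_{(\mathcal M_s,\mathcal M_b)}\frac{n}{\mathbb E N_n},$$
over lossless token-level decoders with $K$ drafts and $(a,b)$-close pairs on $\Omega$. Throughout, set
$$\beta=\frac a{a+b},\qquad\gamma=1-\beta,\qquad\delta=\beta b=\gamma a .$$
Here $\delta$ is the largest total variation distance between corresponding rows of a close pair.

**Tunstall depth.** For $0<z<1$, define
$$T_1(z)=0,\qquad T_k(z)=1+\max_{1\le i<k}\{(1-z)T_i(z)+zT_{k-i}(z)\}.\tag{1}$$
This is the largest mean depth of a full binary tree with $k$ leaves, for a walk that turns right with probability $z$. It increases with $k$, and equals the sum of the probabilities of the $k-1$ most likely binary words, including the empty word [16].

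**Index distributions.** Mark each of $m\in\{1,2,\dots,\infty\}$ candidates independently with probability $\beta$. Choose the first marked candidate, or candidate $1$ if none is marked. The chosen index has distribution
$$w^m_1=\beta+\gamma^m,\qquad w^m_j=\beta\gamma^{j-1}\quad(2\le j\le m).$$
The chosen candidate is marked with probability $\beta+\delta_m$, where $\delta_m=\gamma-\gamma^m$. Let $H_m$ be the entropy of $w^m$. For $a<1$, choose $m_0$ with $\delta_{m_0}<\delta\le\delta_{m_0+1}$, and put
$$\sigma=\frac{H_{m_0+1}-H_{m_0}}{\delta_{m_0+1}-\delta_{m_0}},\qquad \Lambda=H_{m_0}+\sigma(\delta-\delta_{m_0}).$$

**Theorem 1.** For every $K\ge1$:

(i) If $a+b\le1$, then
$$B_K(a,b)=\frac1\delta+\frac{T_K(\beta\gamma)}{a+b}.$$

(ii) If $a=1$, so that the ratio is only bounded above, then
$$B_K(1,b)=\frac1\delta+\frac{T_K(\beta)}{1+b}.$$

(iii) For all $a<1$ and $b>0$,
$$\frac{\log(K+1)}\Lambda\le B_K(a,b)\le\frac{\log K+\sigma}\Lambda .$$

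The proof is in Appendix C and uses the next two sections. In the symmetric case $a=b=2\delta\le1/2$, we have $\sigma=4h(1/4)$ and $\Lambda=\sigma\delta$. Hence
$$\frac{B_K}{B_1}=1+\frac{T_K(1/4)}4\le1+\frac{\log K}{4h(1/4)}.\tag{2}$$
This gain does not depend on $\delta$. For $K=2,4,8,16$ it is $1.250$, $1.578$, $1.885$ and $2.213$, to three decimals.

## 5 A lower bound on the number of calls

**The hard family.** Let $\mathcal M_s$ be uniform on $\Omega$. For each string $u$, choose a set $G_u$ of $\lfloor\beta|\Omega|\rfloor$ *good* tokens. The row at $u$ gives each good token mass $(1+b)/|\Omega|$, and spreads the remaining mass evenly over the other tokens. Every such pair is $(a,b)$-close.

We will draw the sets $G_u$ independently at random. Independent random rows also appear in [12, 13], and two-valued ratios are the extremal case of reverse Pinsker inequalities [17].

A lossless output contains good tokens at a rate of about $\beta+\delta$, while a draft contains them at a rate of about $\beta$. The decoder can obtain the excess only by discarding drafts. We measure what it discards by a *potential*: a nondecreasing function $V$ on $\{0,\dots,K\}$ with $V(0)=0<V(K)$.

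**Theorem 2.** Let $V$ be a potential and $\lambda>0$. Suppose that
$$1+\sum_{j=1}^m w^m_jV(k_j)+\lambda(\delta_m-\delta)\le V(k)\tag{3}$$
for all finite $m$, all $k\in[K]$, and all integers $k_1\ge\dots\ge k_m\ge0$ with $k_1\ge1$ and $\sum_jk_j\le k$. Then for every $n$ and every lossless token-level decoder, some target in the hard family has
$$\mathbb E N_n\ge\frac n{V(K)}\left(1-\frac{2\lambda}{\beta^2|\Omega|}\right).$$

The proof is in Appendix A. In the symmetric case we take $\lambda=1/\delta$. The relative error is then $8/(\delta|\Omega|)$, uniformly in $K$.

## 6 Draft selection via random splitting

A fork into two candidates can raise the probability of a good token by $\delta_2=\delta/(a+b)$. When $a+b<1$, this is more than one step needs, and a transport plan at a fixed fork wastes the surplus. We instead fork with probability $a+b$ and use each fork fully. The output has the right distribution after averaging over whether the fork is present.

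In general, a *splitting rule* assigns to each budget $k\in[K]$ a random tuple $(m;k_1,\dots,k_m)$. The $k_j$ are nonnegative integers with $\sum_j k_j\le k$, and we require $\mathbb E\delta_m=\delta$. For $a+b\le1$, the optimal rule is as follows.

- With probability $1-a-b$, take $m=1$ and $k_1=k$.
- With probability $a+b$, take $m=2$. Let $(k_1,k_2)=(i,k-i)$ attain the maximum in (1) for $z=\beta\gamma$. If $k=1$, use $(1,0)$.

**Algorithm 1. One iteration of random splitting.**

*Input:* the current context, a splitting rule, and a draft length $L$.

1. Give the root budget $K$. At each node of depth at most $L$ with budget $k\ge1$, draw $(m;k_1,\dots,k_m)$ from the rule, and draw $X_1,\dots,X_m$ i.i.d. from $\mathcal M_s$ at that node. Child $j$ has token $X_j$ and budget $k_j$. Children with equal tokens remain distinct.
2. Call $\mathcal M_b$ on the nodes of depth at most $L$ with positive budget. Start at the root.
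3. Let $p$ and $q$ be the distributions of $\mathcal M_s$ and $\mathcal M_b$ at the current node. Let $q'$ be a distribution nearest to $q$ in total variation subject to $(1-a)p\le q'\le(1+b)p$. On the support of $p$, set
$$\theta(y)=\frac{q'(y)/p(y)-(1-a)}{a+b}.$$
4. Mark each child $j$ independently with probability $\theta(X_j)$. Let $J$ be the first marked child, or $1$ if none is marked.
5. With probability $\min\{1,q(X_J)/q'(X_J)\}$, output $Y=X_J$. Otherwise output $Y$ drawn in proportion to $(q-q')_+$.
6. Stop if $k_J=0$, if $Y\ne X_J$, or if the current node has depth $L$. Otherwise move to child $J$ and return to Step 3.

The scored tree has at most $K$ leaves, since their budgets sum to at most $K$. Tokens of unscored children can be sampled on demand. Step 4 adapts the scan in the k-Seq rule of [1]. For close pairs we have $q'=q$, so Step 5 changes nothing. Its purpose is to keep the algorithm lossless for all other pairs.

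**Theorem 3.** Algorithm 1 is token-level, and is lossless for every pair of models. Suppose a potential $V$ and the splitting rule satisfy
$$V(k)\le1+\mathbb E\sum_{j=1}^m w_j^mV(k_j)\qquad\text{for all }k\in[K].\tag{4}$$
Let $\eta(u)=d_{\rm TV}(q,q')$ at the string $u$, which is zero for close pairs. Then
$$\mathbb E N_n\le\frac n{V(K)}+\frac n{L+1}+\sum_{t=1}^n\mathbb E\,\eta(Y^{t-1})+1 .$$

The proof is in Appendix B.

## 7 Fixed trees and lookahead

The results of this section are proved in Appendix D.

**Fixed trees.** A *fixed-shape decoder* uses one tree with at most $K$ leaves and depth at most $L$. It labels the children of each node by sampling from $\mathcal M_s$, with or without replacement. At each visited node it applies a transport plan from these labels to the row of $\mathcal M_b$. It may merge children with equal labels, as SpecTr does. Let $r$ be the largest number of nodes with two or more children on a root-to-leaf path.

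**Proposition 1.** Suppose $\mathcal M_s$ is uniform and every row of $\mathcal M_b$ is at total variation distance at least $\delta$ from it. The expected number of tokens in an iteration of a fixed-shape decoder is at most
$$\frac1\delta+\min\{r,T_K(\delta)\}+\frac{(L+1)K^2}{|\Omega|}.$$

Independent drafts have $r\le1$. The prefix trees of [1] have $r\le\log_2K$, and every tree has $r\le K-1$. For fixed $K$, the worst-case gain of these methods over one draft therefore tends to $1$ as $\delta\to0$, even with exact optimal transport. The gain in (2) stays constant. This is consistent with the observation in [10] that letting the noise shape the tree helps beyond letting it choose the tokens.

**Lookahead.** For the rest of the section, let $a=b=2\delta\le1/2$ and let $|\Omega|$ be even.

**Theorem 4.** Let $\ell\le\delta^{-2}$ be odd. For every lossless decoder with $K$ drafts and lookahead $\ell$, some target in the hard family has
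$$\mathbb E N_n\ge\left\lfloor\frac n{2\ell}\right\rfloor\frac{\delta\sqrt\ell}{3\sqrt2\,(1+\log_2K)}.$$
Its worst-case block efficiency is thus at most $9\sqrt\ell\,(1+\log_2K)/\delta$, even for $|\Omega|=2$.

Unbounded lookahead does change the order of growth.

**Proposition 2.** Let $D=\log2-h(\frac12+\delta)$, so that $D\le4\delta^2$. On every target in the hard family, the block efficiency of single-draft block verification tends to a limit of at least $1/D$ as $L\to\infty$.

By (2), a token-level decoder needs
$$K\ge\exp\{4h(1/4)(\delta/D-1)\}$$
drafts to match this on the hard family as $|\Omega|\to\infty$. This is exponential in $1/\delta$. By Theorem 4, a decoder with polynomially many drafts needs lookahead of order at least $(\delta\log(1/\delta))^{-2}$.

## 8 Numerical comparison

Table 1 evaluates the formulas at $a=b=0.2$, where a single draft token is accepted with probability $0.9$ in the worst case. We have not run experiments on language models.

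| Method | $K=1$ | $K=2$ | $K=4$ | $K=8$ | $K=16$ |
|---|---|---|---|---|---|
| SpecTr, independent drafts (at most) | 10 | 11 | 11 | 11 | 11 |
| SpecTr, prefix trees (at most) | 10 | 11 | 12 | 13 | 14 |
| Any fixed-shape decoder (at most) | 10 | 11 | 12.71 | 15.22 | 17.94 |
| Token-level optimum (Algorithm 1) | 10 | **12.50** | **15.78** | **18.85** | **22.13** |

*Table 1: Worst-case block efficiency with unrestricted draft length, rounded to two decimals.*

On the same hard family, block verification exceeds $49$ with one long draft. A token-level decoder needs more than $7{,}000$ drafts to match it.

These are worst-case values, and particular model pairs can allow larger gains. Three questions remain open.

- For $a<1<a+b$, Theorem 1 leaves an additive constant.
- For a fixed draft length $L$, every decoder uses at least $1/(L+1)$ calls per token. In cases (i) and (ii), our bounds then determine the optimum only within a factor of two.
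- We do not know whether Theorem 4 is tight jointly in $K$ and $\ell$.

## References

[1] Z. Sun, A. T. Suresh, J. H. Ro, A. Beirami, H. Jain, F. Yu. SpecTr: Fast speculative decoding via optimal transport. NeurIPS 2023.

[2] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.

[3] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[4] X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. ASPLOS 2024.

[5] A. Khisti et al. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. ICLR 2025.

[6] Z. Hu et al. Towards optimal multi-draft speculative decoding. ICLR 2025.

[7] QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275.

[8] Z. Chen et al. Sequoia: Scalable, robust, and hardware-aware speculative decoding. NeurIPS 2024.

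[9] S. Kobus, D. Gündüz. Speculative sampling via exponential races. Findings of ACL 2025.

[10] G. Zeng, A. Zanette. Speculative decoding is less speculative than you think. arXiv:2611.27891.

[11] J. Yi, D. Y. Fu, Y.-X. Wang. GUMBO: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440.

[12] T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.

[13] S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. 2026.

[14] M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS 2024.

[15] Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, A. T. Suresh. Block verification accelerates speculative decoding. ICLR 2025.

[16] B. P. Tunstall. Synthesis of noiseless compression codes. PhD thesis, Georgia Institute of Technology, 1967.

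[17] O. Binette. A note on reverse Pinsker inequalities. IEEE Transactions on Information Theory, 2019.

[18] M. Drmota, Y. A. Reznik, W. Szpankowski. Tunstall code, Khodak variations, and random walks. IEEE Transactions on Information Theory, 2010.

## A Proof of Theorem 2

Define
$$F_m(v)=\sum_{j=1}^mw_j^mv_j+\lambda\delta_m=v_1+\sum_{j=2}^m\beta\gamma^{j-1}(v_j-v_1+\lambda).\tag{5}$$
Condition (3) reads $F_m(V(k_1),\dots,V(k_m))\le V(k)-1+\lambda\delta$. We first bound what can be gained in one step.

**Lemma 1.** Let $d=|\Omega|$ and $v_1\ge\dots\ge v_d$. If $G$ is a uniform subset of $[d]$ of size $\lfloor\beta d\rfloor$, then
$$\mathbb E\max_j\{v_j+\lambda\mathbf 1\{j\in G\}\}\le\max_{m\le d}F_m(v)+\lambda\beta+\frac\lambda{\beta^2d}.$$

*Proof.* Let $I=\min G$, with $\min\emptyset=\infty$, and let $\omega=1-|G|/d\ge\gamma$. Fix $m\le d$. By symmetry, $\Pr(I>m)$ is the probability that $m$ independent uniform draws avoid a fixed set of size $|G|$, given that they are distinct. This is at least the probability that they both avoid the set and are distinct. A union bound over pairs gives
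$$\Pr(I>m)\ge\omega^m\left(1-\frac{\binom m2}{\omega d}\right)_+\ge\gamma^m-\frac{\binom m2\gamma^{m-1}}d\ge\gamma^m-\frac1{\beta^2d}.$$
The last step uses $\binom m2\beta^2\gamma^{m-2}\le1$.

Put $s_j=(v_j-v_1+\lambda)_+$ for $j\le d$, and $s_{d+1}=s_\infty=0$. This sequence is nonincreasing, with $s_1=\lambda$. The maximum in the lemma equals $v_1+s_I$, and
$$\mathbb Es_I=\sum_{m=1}^d(s_m-s_{m+1})\Pr(I\le m)\le\sum_{j=1}^d\beta\gamma^{j-1}s_j+\frac\lambda{\beta^2d}.$$
If $m$ is the last index with $s_m>0$, then $v_1+\sum_j\beta\gamma^{j-1}s_j=F_m(v)+\lambda\beta$. ∎

We now prove the theorem. Draw the sets $G_u$ uniformly, independently of each other and of the decoder's randomness.

**One step.** Consider the iteration that outputs $Y_t$. Let $c_t\ge1$ be the number of its drafts that agree with the output through time $t-1$. Let $c_t(y)$ be the number of these that continue with $y$.

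By Definition 1, the event $Y^{t-1}=u$ and the counts on this event do not depend on $G_u$. Given the event and the counts, $G_u$ is therefore still uniform. Whatever the decoder selects,
$$V(c_t(Y_t))+\lambda\mathbf 1\{Y_t\in G_u\}\le\max_y\{V(c_t(y))+\lambda\mathbf 1\{y\in G_u\}\}.$$
On the right, raise the counts if necessary so that they sum to $c_t$, and sort them. Lemma 1 and (3) give
$$\mathbb EV(c_t(Y_t))+\lambda\Pr(Y_t\in G_{Y^{t-1}})\le\mathbb EV(c_t)-1+\lambda(\beta+\delta)+\frac\lambda{\beta^2d}.$$

**Losslessness.** For every target in the family,
$$\Pr(Y_t\in G_{Y^{t-1}})=\frac{(1+b)\lfloor\beta d\rfloor}d\ge\beta+\delta-\frac{1+b}d .$$
Since $a\le1$, we have $1+b\le1/\beta\le1/\beta^2$. Hence
$$\mathbb E[V(c_t)-V(c_t(Y_t))]\ge1-\frac{2\lambda}{\beta^2d}.$$

**Summation.** Within an iteration, $c_{t+1}=c_t(Y_t)$. The differences in each iteration thus sum to at most $V(K)$, and
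$$V(K)\,\mathbb EN_n\ge n\left(1-\frac{2\lambda}{\beta^2d}\right).$$
This holds on average over the target, so it holds for some target. ∎

## B Proof of Theorem 3

Each decision uses only rows at prefixes of the output already produced, and drafting uses no rows of $\mathcal M_b$. The algorithm is therefore token-level.

**Validity.** Condition on everything drawn at previously visited nodes. This fixes the current context and budget. The tuple and the candidates at the current node have not influenced any decision, so they retain their original distribution.

Since $\sum_yp(y)\theta(y)=\beta$, the marks are independent Bernoulli$(\beta)$ variables. Given the tuple, $J$ has distribution $w^m$, and
$$\Pr(X_J=y\mid m)=(1-\gamma^m)\frac{p(y)\theta(y)}\beta+\gamma^m\frac{p(y)(1-\theta(y))}\gamma .$$
The condition $\mathbb E\delta_m=\delta$ gives $\mathbb E\gamma^m=\gamma(1-a)$ and $1-\mathbb E\gamma^m=\beta(1+b)$. Hence
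$$\Pr(X_J=y)=p(y)\big[(1+b)\theta(y)+(1-a)(1-\theta(y))\big]=q'(y).$$
Step 5 is the maximal coupling of $q'$ and $q$. Thus $Y\sim q$ given the past, and $\Pr(Y\ne X_J)=d_{\rm TV}(q,q')$. The chain rule gives losslessness.

**Number of calls.** Let $c_t$ and $c_t'$ be the budgets of the current node and of child $J$ at step $t$. By (4),
$$\mathbb E\sum_{t=1}^n[V(c_t)-V(c'_t)]\le n .$$
All terms are nonnegative. An iteration that ends with $k_J=0$ contributes exactly $V(K)$, so at most $n/V(K)$ iterations end this way in expectation. At most $n/(L+1)$ iterations end at depth $L$. The expected number ending with $Y\ne X_J$ is $\sum_t\mathbb E\eta(Y^{t-1})$. At most one iteration is unfinished at time $n$. Adding these counts proves the bound. ∎

## C Proof of Theorem 1

Letting $|\Omega|\to\infty$ in Theorem 2 shows that (3) implies $B_K\le V(K)$. Taking $L=n\to\infty$ in Theorem 3 shows that (4) implies $B_K\ge V(K)$. It remains to verify these conditions. We always set $V(0)=0$.

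### C.1 The case $a+b\le1$

Let $z=\beta\gamma$ and $\lambda=1/\delta$, so that $z\lambda=1/(a+b)$. For $k\ge1$, set
$$V(k)=\frac1\delta+\frac{T_k(z)}{a+b}.$$

**Condition (4).** The rule of Section 6 has $\mathbb E\delta_m=(a+b)z=\delta$, and $w^2=(1-z,z)$. For $k\ge2$, the expected decrease of $V$ is
$$T_k-(1-z)T_i-zT_{k-i}=1.$$
For $k=1$, it is $(a+b)zV(1)=1$.

**Condition (3).** Since $\lambda\delta=1$, it suffices to prove
$$F_m(V(k_1),\dots,V(k_m))\le V(k_1+\dots+k_m)\tag{6}$$
whenever $k_1\ge1$ and $k_2,\dots,k_m\ge0$. This says that wider forks never beat binary ones. We use induction on $m$. The case $m=1$ is an identity.

For $m=2$, the left side is $(1-z)V(k_1)+zV(k_2)+z\lambda$. If $k_2\ge1$, then (6) follows from (1). If $k_2=0$, it follows from $V(k_1)\ge\lambda$.

For $m\ge3$, we merge the last child into the first. Write $v_j=V(k_j)$ and $\Delta=V(k_1+k_m)-v_1\ge0$. The case $m=2$ gives $z(v_m-v_1+\lambda)\le\Delta$. By (5),
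$$F_m(v)-F_{m-1}(v)=\gamma^{m-2}z\,(v_m-v_1+\lambda)\le\gamma^{m-2}\Delta .$$
The coefficient of $v_1$ in $F_{m-1}$ is
$$\beta+\gamma^{m-1}\ge\beta\gamma^{m-2}+\gamma^{m-1}=\gamma^{m-2}.$$
Therefore $F_m(v)\le F_{m-1}(v_1+\Delta,v_2,\dots,v_{m-1})$. The induction hypothesis for $(k_1+k_m,k_2,\dots,k_{m-1})$ proves (6).

### C.2 The case $a=1$

Here $\delta=\gamma$ and $\beta=1/(1+b)$. Set $V(k)=1/\gamma+\beta T_k(\beta)$ for $k\ge1$. By (1), for $k\ge2$,
$$V(k)-1=\max_{1\le i<k}\{\beta V(i)+\gamma(V(k-i)-1)\}.\tag{7}$$

**Condition (4).** Take $m=\infty$, so that $\delta_m=\delta$. Split budget $1$ as $(1,0,0,\dots)$. For $k\ge2$, give the first child a maximizing $i$ in (7), and split $k-i$ recursively among the later children. Since $\beta V(1)=V(1)-1$, induction gives $\sum_j\beta\gamma^{j-1}V(k_j)=V(k)-1$.

**Condition (3).** Every tuple in (3) satisfies
$$\sum_{j=1}^m\beta\gamma^{j-1}V(k_j)\le V(k)-1.$$
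If only $k_1$ is positive, this follows from $\gamma V(k)\ge1$. Otherwise, apply induction on $k$ to $(k_2,\dots,k_m)$ with budget $k-k_1$, and use (7). Now take $\lambda=V(K)$. The left side of (3) equals
$$1+\sum_{j=1}^m\beta\gamma^{j-1}V(k_j)+\gamma^m(V(k_1)-\lambda),$$
which is at most $V(k)$.

### C.3 The case $a<1$

The distribution $w^{m+1}$ is obtained from $w^m$ by splitting off a fraction $t_m=\beta\gamma^m/(\beta+\gamma^m)$ of its first entry. Hence
$$\frac{H_{m+1}-H_m}{\delta_{m+1}-\delta_m}=\frac{h(t_m)}{t_m}.$$
The sequence $t_m$ decreases and $h(t)/t$ is decreasing, so these slopes increase. It follows that
$$H_m\ge\Lambda+\sigma(\delta_m-\delta)\qquad\text{for all finite }m.\tag{8}$$

**Condition (4).** Draw $m\in\{m_0,m_0+1\}$ with $\mathbb E\delta_m=\delta$, so that $\mathbb EH_m=\Lambda$. Let $k_j=\lceil(k+1)w_j^m\rceil-1$, an integer version of Khodak's threshold construction [18]. Then $\sum_jk_j<k+1$ and $k_j+1\ge(k+1)w_j^m$. The potential $V(k)=\log(k+1)/\Lambda$ thus has expected decrease at most $\mathbb EH_m/\Lambda=1$.

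**Condition (3).** Set $V(k)=(\log k+\sigma)/\Lambda$ for $k\ge1$, and $\lambda=\sigma/\Lambda$. If $k_m=0$, then $F_m\le F_{m-1}$ by (5), because $V(k_1)\ge\lambda$. We may therefore assume that every $k_j$ is positive. Gibbs' inequality gives $\sum_jw_j^m\log(k_j/k)\le-H_m$. The left side of (3) is then at most
$$V(k)+\frac{\Lambda-H_m+\sigma(\delta_m-\delta)}\Lambda,$$
which is at most $V(k)$ by (8). ∎

## D Analysis of fixed trees and lookahead

### D.1 Proof of Proposition 1

Follow an iteration until it ends, or until it has processed a node whose children have a repeated label. Give a node with $k$ leaves in its subtree the value $\Phi=1/\delta+T_k(\delta)$, and set the value to zero after stopping.

Given the past, each child's label is uniform and the output follows the row of $\mathcal M_b$. Any given child is thus selected with probability at most $1-\delta$. Let $\Phi_1\ge\Phi_2$ be the two largest values among the children, with zero for a missing child. The expected next value is at most $(1-\delta)\Phi_1+\delta\Phi_2$.

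This quantity is at most $\Phi-1$. With two or more children, use (1) and the monotonicity of $T_k$. With fewer, use $\delta\Phi\ge1$. The expected number of steps before stopping is therefore at most $1/\delta+T_K(\delta)$. The same argument applies when $\Phi$ is $1/\delta$ plus the largest number of forks on a downward path starting at the node. This gives $1/\delta+r$.

The tree has at most $\binom K2$ sibling pairs. A repeated label among siblings thus occurs with probability at most $K^2/|\Omega|$, and adds at most $L+1$ tokens. ∎

### D.2 Proof of Theorem 4

Draw the sets $G_u$ as in Appendix A, and divide the output into $\lfloor n/2\ell\rfloor$ windows of length $2\ell$. Let $V(k)=1+\log_2k$ for $k\ge1$, and $V(0)=0$.

**One window.** Suppose a window starts after the string $u$, with $k\ge1$ agreeing drafts. For $w\in\Omega^{2\ell}$, let $k(w)$ count those that continue with $w$. Let $g(w)=1$ if a majority of the last $\ell$ tokens of $uw$ are good in their contexts, and $g(w)=0$ otherwise.

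The function $g$ depends only on rows at least $\ell$ levels below $u$. By Definition 1, each $g(w)$ has mean $1/2$ given $u$ and the counts. We claim that
$$\mathbb E\max_w\{V(k(w))+g(w)\}\le V(k)+\tfrac12.\tag{9}$$
Raise the counts so that they sum to $k$, and let $w^*$ have the largest count.

- If $k(w^*)\ge2k/3$, every other $w$ has $V(k(w))\le V(k(w^*))-1$. The maximum is attained at $w^*$, and (9) follows.
- Otherwise, the maximum is at most $V(k)+\log_2(2/3)+1<V(k)+1/2$.

Let $W$ be the output in the window. Put $k'=0$ if an iteration ends in the window, and $k'=k(W)$ otherwise. By (9),
$$\mathbb E[V(k)-V(k')]\ge\mathbb Eg(W)-\tfrac12 .$$

**Losslessness.** Output tokens are good independently with probability $1/2+\delta$. Write $\ell=2j+1$. Differentiating the majority probability gives
$$\mathbb Eg(W)-\frac12=\int_0^\delta\ell\binom{2j}j4^{-j}(1-4s^2)^j\,ds\ge\sqrt{\frac\ell2}\int_0^\delta(1-2\ell s^2)\,ds\ge\frac{\delta\sqrt\ell}{3\sqrt2}.$$
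We used $\binom{2j}j4^{-j}\ge(2\ell)^{-1/2}$, Bernoulli's inequality, and $\ell\delta^2\le1$.

**Summation.** Group the windows by the iteration that produces their first token. In each group, the differences $V(k)-V(k')$ telescope to at most $V(K)$. There are at most $N_n$ groups. This proves the bound on average over the target, and hence for some target. ∎

### D.3 Proof of Proposition 2

We use the following facts from [15]. Block verification is lossless. Given the first $i\le L$ draft tokens, it accepts all of them with probability $\pi_i$, where
$$\pi_0=1,\qquad\pi_i=\min\left\{1,\ \pi_{i-1}\frac{\mathcal M_b(X_i\mid X^{i-1})}{\mathcal M_s(X_i\mid X^{i-1})}\right\}.$$
It outputs one further token after the accepted ones.

Let $S_i=\log(\mathcal M_b(X^i)/\mathcal M_s(X^i))$, with $S_0=0$. The recursion gives $\pi_i=\exp(S_i-\max_{0\le j\le i}S_j)$. After a change of measure, the expected number of tokens per iteration is
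$$\sum_{i=0}^L\mathbb E_{\mathcal M_b}\,e^{-\max_{0\le j\le i}S_j}=\sum_{i=0}^L\Pr\nolimits_{\mathcal M_b}(\nu>i).$$
Here $\nu=\min\{j:S_j\ge\xi\}$, and $\xi$ is an independent exponential variable of mean one.

On the hard family, $S_i$ is a random walk under $\mathcal M_b$. Its increments have mean $D$, and their distribution does not depend on the context. As $L\to\infty$, the sum increases to $\mathbb E\nu$. If this is finite, Wald's identity gives $D\,\mathbb E\nu=\mathbb ES_\nu\ge\mathbb E\xi=1$. In either case $\mathbb E\nu\ge1/D$. ∎
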